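\documentclass{article}
\parskip \medskipamount
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\renewenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$}
\allowdisplaybreaks[4]

\title{Extremal markets for time-consistent portfolio selection\\ with monotone mean-variance preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
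\maketitle

\begin{abstract}
We ask how much a time-consistent investor with monotone mean-variance (MMV) preferences can gain when the risk premium never exceeds $\bar\vartheta$, and whether the constant premium $\bar\vartheta$ is best for her.
The market is complete and Brownian, the interest rate is deterministic, and equilibria are open-loop.
Let $K=\bar\vartheta^2T\to\infty$.
Under the constant premium, the logarithm of the gain is asymptotic to $K$ with precommitment and to $\sqrt{K/2}$ in the known equilibrium.
We show that the extremal order over all markets and all their equilibria is neither of these, but $\sqrt{K\log K}$.
For large $K$, no equilibrium gains more than $\exp(0.57\sqrt{K\log K})$, while some random premium with values in $(0,\bar\vartheta]$ has an equilibrium that gains at least $\exp(0.35\sqrt{K\log K})$.
Thus, lowering the premium state by state can raise the gain above any fixed power of that of the known equilibrium.
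Under mean-variance preferences, it can at most double the gain.
After rescaling $K$, the upper bound extends to strictly monotone preferences with a random gradient, and the lower bound to those with a constant gradient.
\end{abstract}

\section{Introduction}

The mean-variance (MV) criterion may rank a payoff below another one that it dominates in every state.
\citet{MMRT} removed this defect by passing to the monotone mean-variance (MMV) preference, which is also an optimized certainty equivalent \citep{BT,Cerny}.
\citet{WCLC} introduced a strictly monotone version (SMMV), indexed by a gradient $\zeta$ and equal to the MMV preference when $\zeta=0$.
For a precommitted investor facing continuous prices, the MMV and MV optimal strategies agree \citep{SL}; see \citet{CRS} for models with jumps.

Without commitment, the investor looks for an equilibrium among her successive selves.
For MV preferences, this problem is well understood even with a random risk premium \citep{BC,HJZ12,HJZ17,Cz}.
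For MMV and SMMV preferences, it was formulated by \citet{WCL}, who built on \citet{LXY} to characterize the open-loop Nash equilibrium controls (ONECs).
With deterministic parameters, they found an equilibrium equal to the MV one multiplied by a factor $\beta_t\ge1$, and observed that $\beta_t$ increases with a constant risk premium.
Monotonicity therefore does change the behavior of the time-consistent investor.

This raises two questions.
How far can a market push the factor $\beta$, and with it the equilibrium value?
And since the preference is designed so that more is better, is the best market the one whose premium is highest in every state?
To fix the scale, take $\zeta=0$ and a constant premium $\bar\vartheta$, and put $K=\bar\vartheta^2T$.
Call \emph{gain} the value in excess of holding the bond, in units of risk tolerance.
The gain is $K/2$ in the MV equilibrium, $\exp\{(1+o(1))\sqrt{K/2}\}$ in the equilibrium of \citet{WCL}, and $(e^K-1)/2$ with precommitment.

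It is known that equilibrium values need not respect the inclusion of opportunity sets.
\citet{BWY} showed that a short-selling constraint can raise an MV equilibrium value, and \citet{Vigna} compared the rewards of precommitted and time-consistent MV investors.
For MMV equilibria with a random premium, we know of no estimate of the extremal gain in the literature.
Our results are set in the market of \citet{WCL} with a deterministic interest rate.
We write $\kappa=K/\delta^2$, where $0\le\zeta\le1-\delta$.

\emph{Firstly}, we prove an occupation identity for the implicit threshold $\lambda$ in the SMMV objective; see Lemma \ref{lem:occ}.
It requires no smoothness of the law of terminal wealth and no semimartingale property of $\lambda$.
Its simplest case replaces the law of total variance on which \citet{BC} based their analysis.
The underlying device, Tanaka's formula for a martingale capped at a fixed level, is familiar from the theory of last passage times \citep{MRY,BY}.
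A different dynamic description of the MMV functional is given by \citet{BVT}.

\emph{Secondly}, we show that if $\int_0^T\vartheta_t^2dt\le K$, then the factor $\beta$ and the gain of \emph{every} ONEC are at most $\exp(0.57\sqrt{\kappa\log\kappa})$ for large $\kappa$; see Theorem \ref{thm:upper}.
Both $\vartheta$ and $\zeta$ may depend on the whole path.
Hence no such market restores the exponential growth available with precommitment.

\emph{Thirdly}, for constant $\zeta=1-\delta$ and large $\kappa$, we construct a premium with values in $(0,\bar\vartheta]$ and an ONEC whose gain is at least $\exp(0.35\sqrt{\kappa\log\kappa})$; see Theorem \ref{thm:lower}.
We choose the payoff first and read off the market.
The payoff locks in gains at a running maximum until a drawdown limit is breached, as in the embedding of \citet{AY}, but the limit tightens with calendar time.

\emph{Finally}, we deduce that for constant $\zeta$ the extremal order is $\sqrt{\kappa\log\kappa}$, which the equilibrium of \citet{WCL} under the highest premium does not attain; see Theorem \ref{thm:main}.
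The results are asymptotic, and we do not determine the sharp constant.

Section \ref{sec:model} formulates the problem.
Sections \ref{sec:upper} and \ref{sec:lower} give the upper bound and the construction.
Section \ref{sec:compare} compares them with the constant market, and Section \ref{sec:end} concludes.
Proofs are collected in the appendix.

\section{Model and problem formulation}\label{sec:model}

\subsection{Notation}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $\{\F_t\}$.
Write $\E_t$ and $\PP_t$ for conditional expectation and probability given $\F_t$.
Let $\Phi$ be the standard normal distribution function and $\Psi$ the inverse of $x\mapsto\int_{-\infty}^x\Phi(y)dy$.
Since $\int_{-\infty}^x\Phi(y)dy\sim\Phi(x)/|x|$ as $x\to-\infty$,
\begin{equation}\label{eq:pbar}
\bar p(v):=\Phi\circ\Psi(v^{-1/2})\sim\sqrt{v^{-1}\log v},\qquad v\to\infty.
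\end{equation}

\subsection{Wealth dynamics}

The interest rate $r$ is bounded and deterministic.
The volatility $\sigma$ and the risk premium $\vartheta$ are bounded and predictable, and $|\sigma|$ is bounded away from zero.
An investment amount $\pi$ is admissible if it is progressively measurable and $\E\int_0^T\pi_t^2dt<\infty$.
The wealth satisfies
\begin{equation*}
dX^\pi_t=r_tX^\pi_tdt+\pi_t\sigma_t(dW_t+\vartheta_tdt),\qquad X_0^\pi=x_0.
\end{equation*}
Let $\Q$ be the risk-neutral measure, so that $\E^\Q[X^\pi_T]=x_0e^{\int_0^Tr_vdv}$.
Every square-integrable payoff equals some $X^\pi_T$ up to an additive constant.
\citet{WCL} also assume $\essinf|\vartheta|>0$.
Our upper bound does not need this condition, and our construction satisfies it.

\subsection{SMMV objective function}

Fix $\theta>0$, $\delta\in(0,1]$ and an $\F_T$-measurable $\zeta$ with values in $[0,1-\delta]$.
Put $\zeta_t=\E_t[\zeta]$ and $U=\theta X_T^\pi+\zeta$.
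The objective function in \citet[equation (7)]{WCL} can be written as
\begin{equation}\label{eq:J}
\theta J(t,\pi)=\max_{k\in\R}\E_t[f(k,U)],\qquad
f(k,u)=k(1-\zeta)-\tfrac12(k-u)_+^2+\zeta u-\tfrac12(1+\zeta^2).
\end{equation}
Consider the martingales
\begin{equation*}
C_t(k):=\E_t[\zeta+(k-U)_+]=C_0(k)+\int_0^tZ_s(k)dW_s.
\end{equation*}
We take $C$ jointly continuous, and convex and nondecreasing in $k$, with right derivative $C_t'(k)=\PP_t(U\le k)$.
As in \citet{WCL}, stochastic Fubini gives the version $Z_s(k)=Z_s(0)+\int_0^k\eta(s,y)dy$, where $\eta(\cdot,y)$ is the integrand representing $1_{\{U\le y\}}$.
Thus $Z$ is continuous in $k$ and
\begin{equation}\label{eq:Zsup}
\E\int_0^T\sup_{|k|\le m}Z_s(k)^2ds<\infty\qquad\text{for every }m>0.
\end{equation}
The maximizer in \eqref{eq:J} is the unique root $\lambda_t$ of $C_t(\lambda_t)=1$; it is $\theta$ times the threshold of \citet{WCL}.
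Set
\begin{equation*}
Y^t:=\zeta+(\lambda_t-U)_+,\qquad \beta_t:=1/C_t'(\lambda_t)\in[1,\infty).
\end{equation*}
In the deterministic equilibrium of that paper, $\beta_t$ is the factor multiplying the MV strategy.

\subsection{Time-inconsistent control problem}

\begin{definition}
An admissible $\pi$ is an ONEC if, for a.e.\ $t\in[0,T)$ and every square-integrable $\F_t$-measurable $\xi$,
\begin{equation*}
\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\big(J(t,\pi)-J(t,\pi+\xi1_{[t,t+\varepsilon)})\big)\ge0\quad\text{a.s.}
\end{equation*}
\end{definition}

The gain of an admissible $\pi$ is
\begin{equation*}
\G(\pi):=\theta\big(J(0,\pi)-x_0e^{\int_0^Tr_vdv}\big).
\end{equation*}
We seek the order of the largest gain of an ONEC as $\vartheta$ ranges over the premia obeying a given bound.

\section{An upper bound for all ONECs}\label{sec:upper}

We start from the equilibrium condition of \citet[Theorem 3.3]{WCL}.
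For deterministic $r$ it has a short proof, which we include.

\begin{lemma}\label{lem:char}
An admissible $\pi$ is an ONEC if and only if $Z_t(\lambda_t)=-\vartheta_t$, $dt\otimes d\PP$-a.e.
\end{lemma}

\begin{proof}
See Appendix \ref{pf:char}.
\end{proof}

So the market prescribes the volatility of $C(k)$ only when $C(k)=1$.
This is exactly what is needed to compute the drift of $C(k)\wedge1$.

\begin{lemma}\label{lem:occ}
For every admissible $\pi$, every continuous $w:\R\to[0,\infty)$ and every $t$,
\begin{equation}\label{eq:occ}
\int_\R w(k)\Big(C_t(k)\wedge1-\E_t[C_T(k)\wedge1]\Big)dk
=\frac12\E_t\int_t^Tw(\lambda_s)\beta_sZ_s(\lambda_s)^2ds\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{pf:occ}.
\end{proof}

For the rest of this section, assume that $\int_0^T\vartheta_t^2dt\le K$ a.s.\ for a constant $K$, and put
\begin{equation*}
\kappa:=\frac K{\delta^2},\qquad u_t:=\kappa-\frac1{\delta^2}\int_0^t\vartheta_s^2ds\ge0.
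\end{equation*}
The weight $w\equiv1$ gives a first bound.

\begin{proposition}\label{prop:crude}
Let $\pi$ be an ONEC and $R_t:=\theta(\E_t[X^\pi_T]-J(t,\pi))$. Then, for every $t$, a.s.,
\begin{equation}\label{eq:R}
R_t=\frac12\E_t[(Y^t-1)^2]+\E_t[(1-\zeta)(U-\lambda_t)_+]=\frac12\E_t\int_t^T\beta_s\vartheta_s^2ds,
\end{equation}
and $\beta_t\le e^{u_t}$.
\end{proposition}

\begin{proof}
See Appendix \ref{pf:crude}.
\end{proof}

This bound grows at the precommitment rate. Exponential weights give a much smaller one. Define
\begin{equation*}
\rho:=\max_{h>0}\frac{h^2}{2(e^h-1)}=0.3238\ldots,\qquad\text{so that }\sqrt\rho<0.57.
\end{equation*}

\begin{theorem}\label{thm:upper}
Let $\rho'>\rho$ and $g(u)=\sqrt{\rho'(u+e)\log(u+e)}$.
There is a constant $B$, depending only on $(\rho',\delta)$, such that every ONEC in every market with $\int_0^T\vartheta_t^2dt\le K$ satisfies
\begin{equation*}
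\beta_t\le Be^{g(u_t)}\quad\text{a.s. for every }t,\qquad\text{and}\qquad \G(\pi)\le B(1+K)^2e^{g(\kappa)}.
\end{equation*}
\end{theorem}

\begin{proof}
See Appendix \ref{pf:upper}.
\end{proof}

\section{A market attaining the extremal order}\label{sec:lower}

From now on, $\sigma$ is deterministic and $\zeta=1-\delta$ is constant.
For a square-integrable payoff $\Xi$, let $c_t(k)=\E_t[(k-\Xi)_+]$, let $z_t(k)$ be its martingale integrand, chosen continuous in $k$, and let $\Lambda_t$ solve $c_t(\Lambda_t)=1$.
Define the \emph{implied premium} and the risk penalty of $\Xi$ by
\begin{equation*}
\Theta_t(\Xi):=-z_t(\Lambda_t),\qquad
R(\Xi):=\min_{k\in\R}\E\big[\Xi-k+\tfrac12(k-\Xi)_+^2+\tfrac12\big].
\end{equation*}

\begin{lemma}\label{lem:inverse}
Suppose that $\Theta(\Xi)$ is bounded, and take $\vartheta=\delta\Theta(\Xi)$.
Then the portfolio $\pi$ for which $\theta X^\pi_T-\delta\Xi$ is constant is an ONEC, and
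\begin{equation}\label{eq:gain}
\G(\pi)=\delta(\E[\Xi]-\E^\Q[\Xi])-\delta^2R(\Xi),\qquad
R(\Xi)=\frac12\E\int_0^T\frac{\Theta_t(\Xi)^2}{c_t'(\Lambda_t)}dt\ge\E[(\Xi-\Lambda_0)_+].
\end{equation}
\end{lemma}

\begin{proof}
Write $U=\delta\Xi+k_0$. Then $C_t(\delta k+k_0)=\zeta+\delta c_t(k)$, so $Z_t(\lambda_t)=-\delta\Theta_t(\Xi)$, $\beta_t=1/c_t'(\Lambda_t)$ and $R_0=\delta^2R(\Xi)$.
Apply Lemma \ref{lem:char} and \eqref{eq:R}.
\end{proof}

We therefore look for a very large payoff whose implied premium is at most about one.
We work on an auxiliary horizon $[0,S]$.
Fix $\alpha\in(0,1/8)$ and $N\ge100$, and put $a=N^{-4}$.
For a large constant $A$, let $\ell$ solve
\begin{equation}\label{eq:ell}
-\ell'(t)=\alpha\frac{\log(\ell(t)+A)}{\ell(t)+A},\qquad \ell(S)=2\log N.
\end{equation}
For $t\in[0,S)$, $d\in[0,\ell(t))$ and $s\in[t,S]$, set
\begin{gather*}
V_s=-d+W_s-W_t+\tfrac12(s-t)+\ell(t)-\ell(s),\qquad L_s=\max_{t\le u\le s}(V_u)_+,\qquad D_s=L_s-V_s,\\
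\tau=\inf\{s:D_s\ge\ell(s)\}\wedge S,\qquad \varsigma_j=\inf\{s:V_s\ge j\},\qquad
G=G^{t,d}=a\int_t^\tau e^{\ell(s)}dL_s,
\end{gather*}
with $\inf\emptyset=\infty$.
Each new maximum of $V$ adds to $G$, until the drawdown $D$, which starts from $d$, reaches the limit $\ell$.

\begin{lemma}\label{lem:stop}
There is an $A$, depending only on $(\alpha,N)$, such that the following holds for all $S,t,d$ as above and all $x=ye^{\ell(t)}>0$.
\begin{itemize}
\item[(a)] If $\E[(x-G)_+]\le1$, then $ye^d\le1+4/N$ and $ye^{d/2}\le N^{-1/2}$.
\item[(b)] If $ye^d\le2$, then $a\E\big[e^{\ell(\varsigma_0)};\ \varsigma_0<\tau,\ G\le x\big]\le3N^{-2}+2ye^{d/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix \ref{pf:stop}.
\end{proof}

\begin{proposition}\label{prop:premium}
With this $A$, let $\Xi=G^{0,0}+\nu W_S$.
For every $S$ and all sufficiently small $\nu>0$,
\begin{equation*}
0<\essinf\Theta(\Xi)\qquad\text{and}\qquad\Theta(\Xi)\le1+4N^{-1/2}\quad dt\otimes d\PP\text{-a.e. on }[0,S]\times\Omega.
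\end{equation*}
\end{proposition}

\begin{proof}
See Appendix \ref{pf:premium}.
\end{proof}

The term $\nu W_S$ serves only to keep the premium away from zero.
Putting a short Gaussian phase before $\Xi$ turns its large scale $e^{\ell(0)}$ into a gain.

\begin{theorem}\label{thm:lower}
Let $\zeta=1-\delta$ be constant and $0<c<1/\sqrt8$.
If $\kappa=\bar\vartheta^2T/\delta^2$ is sufficiently large, depending only on $(c,\delta)$, then there are a predictable premium with $0<\essinf\vartheta$ and $\vartheta\le\bar\vartheta$, and an ONEC $\pi$ for it, such that
\begin{equation*}
\G(\pi)\ge\exp\big(c\sqrt{\kappa\log\kappa}\big).
\end{equation*}
\end{theorem}

\begin{proof}
See Appendix \ref{pf:lower}.
\end{proof}

\begin{remark}
The following heuristic explains the logarithm.
The present self accepts exposure of size $e^\ell$ only if terminal wealth falls below her threshold with probability of order $e^{-\ell}$.
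Since gains are locked in, a shortfall requires an early stop or a long spell without new maxima.
A spell of length $u$ has probability about $e^{-u/8}$, so spells longer than $8\ell$ are negligible.
After a spell of length $8\ell$, the later selves still collect about $e^{\ell-8\ell|\ell'|}/|\ell'|$.
This exceeds $e^\ell$ as long as $|\ell'|$ is below roughly $(\log\ell)/(8\ell)$, which suggests \eqref{eq:ell}.
\end{remark}

\section{Comparison with a constant risk premium}\label{sec:compare}

For $\vartheta\equiv\bar\vartheta$, \citet[Theorem 5.1]{WCL} show that an ONEC is given by
\begin{equation}\label{eq:WCL}
\bar\pi_t=\frac{\beta_t\bar\vartheta}{\theta\sigma_t}e^{-\int_t^Tr_vdv},\qquad
\frac1{\beta_t}=\bar p\Big(\frac{\bar\vartheta^2}{\delta^2}\int_t^T\beta_s^2ds\Big).
\end{equation}
Let $\G^*$ be the supremum of $\G(\pi)$ over all predictable premia with $0<\essinf\vartheta$ and $\vartheta\le\bar\vartheta$, and over all their ONECs.

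\begin{theorem}\label{thm:main}
Fix a constant $\zeta=1-\delta$, and let $\kappa=\bar\vartheta^2T/\delta^2\to\infty$. Then $\log\G(\bar\pi)\sim\sqrt{\kappa/2}$, whereas
\begin{equation*}
\frac1{\sqrt8}\le\liminf\frac{\log\G^*}{\sqrt{\kappa\log\kappa}}\le\limsup\frac{\log\G^*}{\sqrt{\kappa\log\kappa}}\le\sqrt\rho.
\end{equation*}
In particular, $\G^*/\G(\bar\pi)^m\to\infty$ and $e^{-\kappa/m}\G^*\to0$ for every $m>0$.
\end{theorem}

\begin{proof}
Let $v_*=\delta^{-2}\bar\vartheta^2\int_0^T\beta_s^2ds$. By \eqref{eq:R}, \eqref{eq:WCL} and a change of variable,
\begin{equation*}
\kappa=\int_0^{v_*}\bar p(v)^2dv,\qquad
\G(\bar\pi)=\frac{\bar\vartheta^2}2\int_0^T\beta_sds=\frac{\delta^2}2\int_0^{v_*}\bar p(v)dv.
\end{equation*}
Now \eqref{eq:pbar} gives $\kappa\sim\frac12(\log v_*)^2$ and $\log\G(\bar\pi)\sim\frac12\log v_*$.
The bounds on $\G^*$ follow from Theorems \ref{thm:upper} and \ref{thm:lower}.
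\end{proof}

\begin{remark}
The effect requires both the monotone modification and the lack of commitment. Let $0\le\vartheta\le\bar\vartheta$ and $K=\bar\vartheta^2T$.
The MV equilibrium has $\theta X_T=\mathrm{const}+\int_0^T\vartheta_tdW_t$ \citep{HJZ12,HJZ17}.
Its gain is $\E^\Q\int_0^T\vartheta_t^2dt-\frac12\E\int_0^T\vartheta_t^2dt\le K$, against $K/2$ for the constant premium.
For a precommitted investor with $\zeta=0$, put $H=d\Q/d\PP$.
The inequality $f(k,u)\le uH+k(1-H)+\frac12(H^2-1)$, with equality when $k-u=H$, shows that the best gain is $\frac12(\E[H^2]-1)$.
This is at most $\frac12(e^K-1)$, which the constant premium attains.
\end{remark}

\section{Concluding remark}\label{sec:end}

In complete Brownian markets with a deterministic interest rate and a constant $\zeta$, the logarithm of the largest open-loop equilibrium gain has order $\sqrt{\kappa\log\kappa}$.
This is far below the precommitment order, but above the order of the equilibrium \eqref{eq:WCL} under the highest premium.
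The upper bound covers every ONEC, while the comparison with the constant market refers to \eqref{eq:WCL}; we neither prove nor use uniqueness.
The construction needs large $\kappa$, and we make no claim for calibrated horizons.
Two questions remain: the sharp constant, and whether the same order can be attained with a lower bound on $\vartheta/\bar\vartheta$ that does not depend on $\kappa$.

\appendix
\section{Proof of lemmas and theorems}

\subsection{Proof of Lemma \ref{lem:char}}\label{pf:char}

Put $\tilde\sigma_s=\theta\sigma_se^{\int_s^Tr_vdv}$.
The spike changes $U$ by $\xi\chi_\varepsilon$, where $\chi_\varepsilon=\int_t^{t+\varepsilon}\tilde\sigma_s(dW_s+\vartheta_sds)$, and $\E_t[\chi_\varepsilon^2]\le c_0\varepsilon$ for a constant $c_0$.
The function $f$ is jointly concave, $f_u$ is $1$-Lipschitz in $u$, and $(f_k,f_u)(\lambda_t,U)=(1-Y^t,Y^t)$ with $\E_t[Y^t]=1$.
Keeping $k=\lambda_t$ for the lower bound and using concavity for the upper bound, we get
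\begin{equation}\label{eq:sandwich}
\xi\E_t[Y^t\chi_\varepsilon]-\tfrac12c_0\xi^2\varepsilon
\le\theta\big(J(t,\pi+\xi1_{[t,t+\varepsilon)})-J(t,\pi)\big)\le\xi\E_t[Y^t\chi_\varepsilon].
\end{equation}
Let $F_s(k)=\tilde\sigma_s(\vartheta_sC_s(k)+Z_s(k))$.
It\^o's product rule for fixed $k$, followed by continuity in $k$, gives $\E_t[Y^t\chi_\varepsilon]=\E_t\int_t^{t+\varepsilon}F_s(\lambda_t)ds$.

By \eqref{eq:Zsup}, $F$ is square-integrable as a process with values in $C([-m,m])$, for each $m$.
By the Lebesgue differentiation theorem for Bochner integrals, $\varepsilon^{-1}\int_t^{t+\varepsilon}\|F_s-F_t\|ds\to0$ a.s., for a.e.\ $t$.
By the Hardy--Littlewood inequality, the supremum of these averages over $\varepsilon$ is square-integrable for a.e.\ $t$.
Conditional dominated convergence on $\{|\lambda_t|\le m\}$ yields
\begin{equation*}
\varepsilon^{-1}\E_t[Y^t\chi_\varepsilon]\to F_t(\lambda_t)=\tilde\sigma_t(\vartheta_t+Z_t(\lambda_t))\quad\text{a.s., for a.e. }t.
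\end{equation*}
If this limit vanishes, the upper bound in \eqref{eq:sandwich} shows that $\pi$ is an ONEC.
Conversely, for an ONEC the lower bound gives $\xi F_t(\lambda_t)\le c_0\xi^2/2$ for all rational $\xi$, so $F_t(\lambda_t)=0$.

\subsection{Proof of Lemma \ref{lem:occ}}\label{pf:occ}

The integrand on the left of \eqref{eq:occ} is nonnegative by Jensen's inequality.
By monotone convergence, we may assume that $w$ is supported in some $[-m,m]$.
Let $\psi_\varepsilon\in C^2(\R)$ satisfy $\psi_\varepsilon(c)=c$ for $c\le1$, with $-\psi_\varepsilon''$ a probability density on $[1,1+\varepsilon]$.
Then $0\le\psi_\varepsilon'\le1$ and $|\psi_\varepsilon(c)-c\wedge1|\le\varepsilon$.
Put
\begin{equation*}
\tau_j=\inf\{s:C_s(-j)-\zeta_s\ge\delta/2\}\wedge T.
\end{equation*}
By Doob's inequality, a.s.\ $\tau_j=T$ for all large $j$.
It\^o's formula and Fubini's theorem give
\begin{equation}\label{eq:smooth}
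\int_\R w(k)\Big(\psi_\varepsilon(C_{t\wedge\tau_j}(k))-\E_t[\psi_\varepsilon(C_{\tau_j}(k))]\Big)dk=\frac12\E_t\int_{t\wedge\tau_j}^{\tau_j}I^\varepsilon_sds,
\end{equation}
where, after substituting $c=C_s(k)$ on $[\lambda_s,\infty)$,
\begin{equation*}
I_s^\varepsilon=-\int_1^{1+\varepsilon}\psi_\varepsilon''(c)\,\frac{wZ_s^2}{C_s'}\big(C_s^{-1}(c)\big)dc.
\end{equation*}
By right-continuity, $I_s^\varepsilon\to w(\lambda_s)\beta_sZ_s(\lambda_s)^2$ as $\varepsilon\downarrow0$.
For $s<\tau_j$ we have $C_s(-j)\le1-\delta/2$, so convexity gives $C_s'(k)\ge\delta/(2m+2j)$ whenever $\lambda_s\le k\le m$.
Hence $I_s^\varepsilon$ is bounded by a constant times $\sup_{|k|\le m}Z_s(k)^2$, and \eqref{eq:Zsup} allows $\varepsilon\downarrow0$ in \eqref{eq:smooth}.
Finally let $j\to\infty$, using bounded convergence on the left and monotone convergence on the right.

\subsection{Proof of Proposition \ref{prop:crude}}\label{pf:crude}

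From \eqref{eq:J},
\begin{equation}\label{eq:Rexp}
R_t=\E_t\big[\tfrac12(\lambda_t-U)_+^2-(1-\zeta)(\lambda_t-U)+\tfrac12(1-\zeta)^2\big],
\end{equation}
and completing the square gives the first equality in \eqref{eq:R}. Moreover,
\begin{align*}
\int_\R\big(C_t(k)\wedge1-\zeta_t-(1-\zeta_t)1_{\{k>\lambda_t\}}\big)dk&=\tfrac12\E_t[(\lambda_t-U)_+^2],\\
\int_\R\big(C_T(k)\wedge1-\zeta-(1-\zeta)1_{\{k>\lambda_t\}}\big)dk&=(1-\zeta)(\lambda_t-U)-\tfrac12(1-\zeta)^2.
\end{align*}
So \eqref{eq:Rexp} is the left side of \eqref{eq:occ} for $w\equiv1$, and Lemma \ref{lem:char} gives the second equality.

Put $p=1/\beta_t$.
The variable $Y^t-1$ has conditional mean zero and is at most $-\delta$ on $\{U>\lambda_t\}$, an event of conditional probability $1-p$.
Applying the Cauchy--Schwarz inequality on the complement,
\begin{equation*}
\E_t[(Y^t-1)^2]\ge\delta^2(1-p)+\delta^2(1-p)^2/p=\delta^2(\beta_t-1).
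\end{equation*}
Thus $\beta_t\le y_t:=1+2R_t/\delta^2$.
By \eqref{eq:R}, $y_t+\delta^{-2}\int_0^t\beta_s\vartheta_s^2ds$ is a martingale.
As $u$ is bounded and monotone, $e^{-u}y$ is a submartingale.
Its terminal value is at most one, so $y_t\le e^{u_t}$.

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

Write $b_t=\delta\beta_t$.
Let $B_\pi$ be the smallest constant such that $b_t\le B_\pi e^{g(u_t)}$ a.s.\ for every $t$.
It is finite by Proposition \ref{prop:crude}.

\emph{Step 1: an inequality for each exponential weight.}
We claim that for every $t$, a.s., for all $n>0$,
\begin{equation}\label{eq:key}
\exp\Big(-\int_0^{u_t}\min\big\{\rho,\tfrac12nB_\pi e^{g(v)}\big\}dv\Big)\le n+\frac{nb_t}{\delta(e^{nb_t}-1)}.
\end{equation}
By continuity, it suffices to treat a fixed $n$. For $\varepsilon>0$, put
\begin{equation*}
w(k)=\exp\big(-nk-\varepsilon(-k)_+^2\big),\qquad \Gamma_s=\int_\R w(k)\big(C_s(k)\wedge1-\zeta_s\big)dk.
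\end{equation*}
The process $\Gamma$ is positive and bounded.
By Lemmas \ref{lem:char} and \ref{lem:occ}, $\Gamma_s+\frac12\int_0^sw(\lambda_v)\beta_v\vartheta_v^2dv$ is a martingale.

Let $\phi(v)=\min\{(1+v)_+,1\}$. Convexity of $C_s$ and $1-\zeta_s\ge\delta$ imply
\begin{equation}\label{eq:tangent}
C_s(\lambda_s+b_sv)\wedge1-\zeta_s\ge\delta\phi(v),\qquad v\in\R.
\end{equation}
The derivative of $\log w$ is at least $-n$ and is $2\varepsilon$-Lipschitz.
Hence $w(\lambda_s+b_sv)\ge w(\lambda_s)e^{-h_sv-\varepsilon'v^2}$ for some $h_s\le nb_s$, with $\varepsilon'=\varepsilon e^{2\kappa}$.
Together with \eqref{eq:tangent}, this gives
\begin{equation*}
\tfrac12w(\lambda_s)\beta_s\le\delta^{-2}q_{\varepsilon'}(h_s)\Gamma_s,\qquad
q_{\varepsilon'}(h):=\Big(2\int_\R e^{-hv-\varepsilon'v^2}\phi(v)dv\Big)^{-1}.
\end{equation*}
As $\varepsilon'\downarrow0$, $q_{\varepsilon'}$ decreases to $q_0$, where $q_0(h)=h^2/(2(e^h-1))$ for $h>0$ and $q_0(h)=0$ otherwise.
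All these functions are continuous and vanish at $\pm\infty$, so the convergence is uniform by Dini's theorem.
Also $q_0(h_s)\le\min\{\rho,nb_s/2\}$.
Therefore $\Gamma_s\exp(\delta^{-2}\int_0^s(\min\{\rho,nb_v/2\}+o(1))\vartheta_v^2dv)$ is a submartingale, where $o(1)$ is deterministic and vanishes with $\varepsilon$.
Using $b_v\le B_\pi e^{g(u_v)}$ and $\delta^{-2}\vartheta_v^2dv=-du_v$, we find that $\liminf_{\varepsilon\downarrow0}\E_t[\Gamma_T]/\Gamma_t$ is at least the left side of \eqref{eq:key}.

On the other hand, $C_T(k)\wedge1-\zeta\le1_{\{U\le k\}}$.
Splitting at $\lambda_t$ and integrating by parts, with $-w'\le nw$, we get
\begin{equation*}
\E_t[\Gamma_T]\le\int_{-\infty}^{\lambda_t}wC_t'\,dk+\int_{\lambda_t}^\infty w\,dk
\le-\int_\R w'(C_t\wedge1-\zeta_t)dk+\frac{e^{-n\lambda_t}}n\le n\Gamma_t+\frac{e^{-n\lambda_t}}n.
\end{equation*}
By \eqref{eq:tangent} and monotone convergence, $\lim_{\varepsilon\downarrow0}\Gamma_t\ge\delta e^{-n\lambda_t}(e^{nb_t}-1)/(n^2b_t)$.
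This proves \eqref{eq:key}.

\emph{Step 2: $B_\pi$ is bounded in terms of $(\rho',\delta)$.}
Suppose that $B_\pi\to\infty$ along a sequence of models and ONECs with the same $\delta$.
For each of them, choose $t$ and a sample point at which \eqref{eq:key} holds and $b_t\ge\frac12B_\pi e^{g(u)}$, where $u=u_t$.
Then $h:=\log b_t\to\infty$, and eventually $h\ge g(u)$.
Take $n=h/b_t$.
The right side of \eqref{eq:key} is at most $3he^{-h}/\delta$.
Since $g$ is concave,
\begin{equation*}
\tfrac12nB_\pi e^{g(v)}\le he^{g(v)-g(u)}\le he^{-g'(u)(u-v)},\qquad0\le v\le u.
\end{equation*}
Taking logarithms in \eqref{eq:key} therefore yields
\begin{equation*}
h-\log\frac{3h}\delta\le\min\Big\{\rho u,\ \frac\rho{g'(u)}\Big(1+\log\frac h\rho\Big)\Big\}.
\end{equation*}
The first bound forces $u\to\infty$.
The second, with $h\ge g(u)$, gives $\limsup g(u)g'(u)/\log g(u)\le\rho$.
But this ratio tends to $\rho'>\rho$, a contradiction.
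The bound on $\beta$ follows.

\emph{Step 3: the gain.}
Let $\bar\beta=\delta^{-1}B_\pi e^{g(\kappa)}$.
By \eqref{eq:R}, $\E_t|U-\lambda_t|\le1+R_t/\delta$ and $R_t\le K\bar\beta/2$.
Hence $\E_t|U-\E_t[U]|\le m:=2+K\bar\beta/\delta$.
This extends to stopping times by approximation, so the martingale $\E_t[U]$ has $\mathrm{BMO}_1$ norm at most $m$.
The John--Nirenberg inequality \citep[Theorem 2.1]{Kaz} states that a continuous martingale $M$ with $\mathrm{BMO}_1$ norm $c<1/4$ satisfies $\E e^{|M_T-M_0|}\le(1-4c)^{-1}$.
Thus $\E e^{|U-\E[U]|/(8m)}\le2$.
The relative entropy of $\Q$ with respect to $\PP$ is at most $K/2$.
Since $R_0\ge0$, the entropy inequality gives
\begin{equation*}
\G(\pi)\le1+\E[U]-\E^\Q[U]\le1+8m(\log2+K/2).
\end{equation*}

\subsection{Proof of Lemma \ref{lem:stop}}\label{pf:stop}

Put $\epsilon=\alpha\log A/A$, so that $0<-\ell'\le\epsilon$.
Below, ``$A$ large'' refers to a threshold depending only on $(\alpha,N)$; in particular, $\epsilon\le1/8$.
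Since $dL$ is carried by $\{D=0\}$, the process $H_s=e^{D_s-\ell(s)}$ satisfies
\begin{equation}\label{eq:H}
dH_s=-H_sdW_s+e^{-\ell(s)}dL_s,\qquad H\le1\text{ on }[t,\tau],\qquad H_\tau=1\text{ on }\{\tau<S\}.
\end{equation}

\emph{Part (a).}
For $j\ge0$, let $q=\PP(\tau\le\varsigma_j)$.
The drift of $V$ is at least $1/2$, so the Laplace transform of Brownian hitting times gives
\begin{equation*}
\E[e^{\epsilon(\varsigma_j-t)};\varsigma_j<\tau]\le e^{(d+j)(1-\sqrt{1-8\epsilon})/2}\le e^{4\epsilon(d+j)}.
\end{equation*}
Optional stopping in \eqref{eq:H} now gives
\begin{equation*}
e^{-\ell(t)}\big(e^d+j(1-q)\big)\le\E[H_{\tau\wedge\varsigma_j}]\le q+e^{-\ell(t)}e^{4\epsilon(d+j)}.
\end{equation*}
Moreover, $G\le aje^{\ell(t)}$ on $\{\tau\le\varsigma_j\}$. Hence
\begin{equation*}
q(e^{\ell(t)}+j)\ge e^d+j-e^{4\epsilon(d+j)},\qquad qe^{\ell(t)}(y-aj)\le1.
\end{equation*}
If $e^d\ge N^2$, take $j=0$.
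Then $qe^{\ell(t)}\ge e^d-e^{d/2}\ge(1-1/N)e^d$, so $ye^d\le(1-1/N)^{-1}$, and both claims follow.
If $e^d<N^2$, take $j=2N$.
For $A$ large, $e^{4\epsilon(d+j)}\le2$. Since $e^{\ell(t)}\ge N^2$,
\begin{equation*}
y\le2N^{-3}+\frac{1+2/N}{e^d+N}.
\end{equation*}
Both claims follow again, the second because $e^d+N\ge2\sqrt Ne^{d/2}$.

\emph{Part (b).}
Fix $\mu\in(8,1/\alpha)$ and put
\begin{equation*}
\ell^*=\ell(t)+A,\qquad u^*=\mu(\ell^*+d),\qquad t^*=(t+u^*)\wedge S,\qquad
\gamma=\inf\Big\{s:a\int_t^se^{\ell(v)}dL_v>x\Big\}.
\end{equation*}
As $u^*\le2\mu\ell^*$, we have $\ell+A\ge(1-2\mu\epsilon)\ell^*$ on $[t,t^*]$.
So $\epsilon^*:=\max_{[t,t^*]}|\ell'|$ satisfies $\epsilon^*u^*\le\frac{\alpha\mu}{1-2\mu\epsilon}\log\ell^*+d$ for $A$ large.
Since $y/a\le2N^4e^{-d}$, $\alpha\mu<1$ and $u^*\ge\ell^*\ge A$, it follows that $(y/a)e^{\epsilon^*u^*}\le(\frac14-\frac2\mu)u^*$ for $A$ large.
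By convexity,
\begin{equation*}
(y/a)e^{\epsilon^*u}\le2N^4+\big(\tfrac14-\tfrac2\mu\big)u,\qquad0\le u\le u^*.
\end{equation*}
Let $u\le t^*-t$. On $\{\gamma\ge t+u\}$ we have $W_{t+u}-W_t+u/2-d\le L_{t+u}\le(y/a)e^{\epsilon^*u}$.
Markov's inequality gives $\PP(W_u+u/2\le m)\le e^{m/2-u/8}$ for every $m$. Therefore
\begin{equation}\label{eq:tail}
\PP(\gamma\ge t+u)\le\exp(N^4+d/2-u/\mu),\qquad0\le u\le t^*-t.
\end{equation}

We split the expectation in (b) according to whether $\gamma\ge t^*$.
This event contributes at most $ae^{\ell(t)}\PP(\gamma\ge t^*)$.
If $t^*=t+u^*$, the contribution is at most $a$ by \eqref{eq:tail}, once $A\ge N^4$.
If $t^*=S$, then $d<\ell(t)\le2\log N+\epsilon u$ with $u=S-t$, and the contribution is at most
\begin{equation*}
aN^2\sup_{u\ge0}e^{\epsilon u}\min\{1,Ne^{N^4+\epsilon u/2-u/\mu}\}\le2N^{-2}
\end{equation*}
for $A$ large, because the supremum tends to one as $\epsilon\downarrow0$.

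On $\{\varsigma_0<\tau,\ G\le x,\ \gamma<t^*\}$ we have $\tau\le\gamma<t^*$.
There, $\tau':=\tau\wedge\gamma\wedge t^*$ equals $\tau$ and $H_{\tau'}=1$.
Applying \eqref{eq:H} between $\varsigma_0$ and $\tau'$, with $H_{\varsigma_0}=e^{-\ell(\varsigma_0)}$, bounds this contribution by
\begin{equation*}
a\E\big[e^{\ell(\varsigma_0)}H_{\tau'};\varsigma_0<\tau'\big]
\le a+ae^{\ell(t)}\E\int_t^{\gamma\wedge t^*}e^{-\ell(s)}dL_s
\le a+y\,\E\big[e^{2\epsilon(\gamma\wedge t^*-t)}\big].
\end{equation*}
The last step uses $a\int_t^{\gamma\wedge t^*}e^\ell dL\le x$.
By \eqref{eq:tail}, $\gamma\wedge t^*-t$ is stochastically dominated by $\mu(N^4+d/2+\mathbf e)$, with $\mathbf e$ standard exponential.
So the last expectation is at most $e^{\epsilon\mu(2N^4+d)}/(1-2\epsilon\mu)\le2e^{d/2}$ for $A$ large.
Adding the two contributions proves (b).

\subsection{Proof of Proposition \ref{prop:premium}}\label{pf:premium}

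\emph{Step 1: the premium as a derivative.}
Start the construction from $(0,0)$ and let $F_t=a\int_0^{t\wedge\tau}e^\ell dL$.
After $\tau$, the payoff is $F_\tau+\nu W_S$, so $\Theta_t=\nu c_t'(\Lambda_t)\le\nu$.
Before $\tau$, the Markov property gives $c_t(k)=\mathsf c(t,D_t,k-F_t-\nu W_t)$, where
\begin{equation*}
\mathsf c(t,d,x)=\E[(x-G^{t,d}-\nu\Delta)_+],\qquad\Delta=W_S-W_t.
\end{equation*}
The set $\{D_t=0\}$ is $dt\otimes d\PP$-null.
While $0<D<\ell$, the processes $L$ and $F$ are constant, and $c_t(k)$ is a locally bounded function of $(t,W_t)$.
By the strong Markov property, this function has the space-time mean value property, so it is a smooth solution of the backward heat equation.
It is $1$-Lipschitz in $k$, so its space derivative is continuous in $k$ by the interior gradient estimate.
It\^o's formula identifies this derivative with $z_t(k)$.
Consequently, a.e.\ on $\{t<\tau\}$,
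\begin{equation}\label{eq:deriv}
\Theta_t=\lim_{h\downarrow0}\frac{\mathsf c(t,d+h,x+\nu h)-\mathsf c(t,d,x)}h,\qquad\text{where }d=D_t\text{ and }\mathsf c(t,d,x)=1.
\end{equation}

\emph{Step 2: a coupling.}
Fix such $(t,d,x)$ and restart the construction from $(t,d)$.
Let $\bar x\ge1$ solve $\E[(\bar x-G)_+]=1$, and assume $\nu\sqrt S\le1/4$.
The function $\E[(\cdot-G)_+]$ is convex, vanishes at zero, and differs from $\mathsf c(t,d,\cdot)$ by at most $\nu\sqrt S$. Hence
\begin{equation}\label{eq:xbar}
0<x\le(1+\nu\sqrt S)\bar x\le\tfrac54\bar x.
\end{equation}
For small $h$, mark by a superscript $h$ the objects started from $(t,d+h)$ with the same $W$.
Then $L^h=(L-h)_+$ and $D^h=D+(h-L)_+$.
So $\tau^h\le\tau$ and $G^h\le G$, and the two drawdowns agree from $\varsigma_h$ onward.
Outside $E_h=\{\tau^h<\varsigma_h<\tau\}$,
\begin{equation}\label{eq:couple}
G-G^h=a\int_t^{\tau\wedge\varsigma_h}e^\ell dL\le ah\,e^{\ell(\varsigma_0)}1_{\{\varsigma_0<\tau\}}.
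\end{equation}
The process $V+\ell$ is a Brownian motion with drift $1/2$ started from $\ell(t)-d$.
The event $E_h$ is contained in the event $E_h'$ that, by time $S$, this process hits $h$ and then reaches $2\log N$ before zero.
Its scale function is $-e^{-v}$, so
\begin{equation*}
\PP(E_h')\le e^{d+h-\ell(t)}\frac{1-e^{-h}}{1-N^{-2}},\qquad
\E[|\Delta|;E_h']\le c_S\PP(E_h'),\quad c_S:=\ell(0)+S/2+\sqrt S.
\end{equation*}
For the second bound, note that $|W_s-W_t|\le\ell(0)+S/2$ at the time $s$ when $2\log N$ is reached, and apply the strong Markov property.

\emph{Step 3: the bounds.}
On $E_h$, bound $(x-G^h-\nu\Delta)_+$ by $x+\nu|\Delta|$, and off $E_h$ use \eqref{eq:couple}.
Then \eqref{eq:deriv} gives
\begin{equation*}
\Theta_t\le\nu+\frac{(x+\nu c_S)e^{d-\ell(t)}}{1-N^{-2}}+a\E\big[e^{\ell(\varsigma_0)};\ \varsigma_0<\tau,\ G\le x+\nu|\Delta|\big].
\end{equation*}
By \eqref{eq:xbar}, the last event implies $G\le\frac32\bar x$ or $\nu|\Delta|\ge\frac14$.
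Apply Lemma \ref{lem:stop}(a) to $\bar x$ and Lemma \ref{lem:stop}(b) to $\frac32\bar x$.
As $\nu\downarrow0$, uniformly in $(t,d)$,
\begin{equation*}
\Theta_t\le\frac{1+4/N}{1-N^{-2}}+3N^{-2}+3N^{-1/2}+o(1).
\end{equation*}
For $N\ge100$ and small $\nu$, this is below $1+4N^{-1/2}$.
Finally, $G^h\le G$ and \eqref{eq:deriv} give $\Theta_t\ge\nu c_t'(\Lambda_t)$.
Thus $0\le\Theta\le2$, and Lemma \ref{lem:inverse} with Proposition \ref{prop:crude} yields $c_t'(\Lambda_t)\ge e^{-4S}$.
So $\Theta\ge\nu e^{-4S}$.

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Choose $\alpha<1/8$ and $N\ge100$ with $\sqrt\alpha>c(1+5N^{-1/2})$, and put $S=\kappa/(1+5N^{-1/2})^2$.
Take $\Xi=G+\nu W_S$ from Proposition \ref{prop:premium}, with $\nu\sqrt S\le1/4$, and let $M=e^{\ell(0)}$.
Integrating \eqref{eq:ell} gives $\ell(0)^2/(2\log\ell(0))\sim\alpha S$, that is,
\begin{equation}\label{eq:M}
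\log M\sim\sqrt{\alpha S\log S},\qquad S\to\infty.
\end{equation}
Throughout, $S$ is large.
Lemma \ref{lem:stop} and \eqref{eq:xbar}, which also holds at $(t,d)=(0,0)$, show that
\begin{equation}\label{eq:start}
\Lambda_0\le M,\qquad\PP(G\le2M)\le5N^4/M.
\end{equation}
Also, $0\le G\le aM(S+\max_{s\le S}W_s)$.
Taking $k=1$ in the definition of $R$ gives $R(\Xi)\le\E[G]+\nu^2S/2\le MS$.

\emph{Step 1: a large Gaussian variance needs little time.}
Let $\mathcal N$ be an independent standard normal variable and $\Xi_v=\Xi+\sqrt v\,\mathcal N$.
Define $\Lambda(v)$ by $\E[(\Lambda(v)-\Xi_v)_+]=1$, and put $p(v)=\PP(\Xi_v\le\Lambda(v))$.
Jensen's inequality gives $\Lambda(v)\le M$.
The function $p$ is continuous on $(0,\infty)$, and $p(v)\ge1/\E[(M-\Xi_v)^2]$ by the Cauchy--Schwarz inequality.

Set $v_0=M^2/S^2$ and $v_1=M^2S^4$.
For $v\le v_0$, \eqref{eq:start} gives
\begin{equation*}
p(v)\le\PP(G\le2M)+\PP(\nu W_S+\sqrt v\,\mathcal N\le-M)\le5N^4/M+e^{-S^2/4}\le6N^4/M.
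\end{equation*}
For any $v>0$, put $\Sigma=(\Lambda(v)-\Xi)/\sqrt v$.
Then $p(v)=\E[\Phi(\Sigma)]$ and $\E[\Psi^{-1}(\Sigma)]=v^{-1/2}$.
The function $\Phi\circ\Psi$ is concave, because its derivative $(\Phi'/\Phi)\circ\Psi$ decreases.
So $p(v)\le\bar p(v)$, and \eqref{eq:pbar} and \eqref{eq:M} yield
\begin{equation*}
S_1:=\int_0^{v_1}p(v)^2dv\le36N^8S^{-2}+2\log v_1\log(v_1/v_0)=o(S).
\end{equation*}

\emph{Step 2: the payoff and the market.}
Define $v(t)$ on $[0,S_1]$ by $\int_0^{v(t)}p(v)^2dv=S_1-t$, so that $\int_t^{S_1}p(v(s))^{-2}ds=v(t)$.
On the horizon $S_2=S_1+S$, let
\begin{equation*}
\hat\Xi=\int_0^{S_1}\frac{dW_t}{p(v(t))}+\Xi',
\end{equation*}
where $\Xi'$ is the copy of $\Xi$ built from $W_{S_1+\cdot}-W_{S_1}$.
For $t<S_1$, the conditional law of $\hat\Xi$ is that of $\Xi_{v(t)}$ shifted by $\int_0^tdW_s/p(v(s))$.
By It\^o's formula, $\Theta_t(\hat\Xi)=p(v(t))/p(v(t))=1$.
After $S_1$, the first term of $\hat\Xi$ is a known shift, so the implied premium is that of $\Xi'$.
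Thus $\Theta(\hat\Xi)$ is bounded away from zero and is at most $1+4N^{-1/2}$.
Lemma \ref{lem:inverse} provides an ONEC $\pi$ for $\vartheta=\delta\Theta(\hat\Xi)$.

\emph{Step 3: the gain.}
Let $I=\int_0^{S_1}dt/p(v(t))$. By \eqref{eq:gain}, $R(\hat\Xi)=I/2+R(\Xi)$.
Since $\vartheta\ge0$, the increments of $W$ are dominated by those of a $\Q$-Brownian motion.
The pathwise bound on $G$ then gives $\E^\Q[\Xi']\le MS$.
As $\E[\Xi']\ge0$, we get $\E[\hat\Xi]-\E^\Q[\hat\Xi]\ge\delta I-MS$, and so
\begin{equation*}
\G(\pi)\ge\delta^2\big(I-R(\hat\Xi)\big)-MS=\delta^2\big(R(\hat\Xi)-2R(\Xi)\big)-MS\ge\delta^2R(\hat\Xi)-3MS.
\end{equation*}
Moreover, by \eqref{eq:gain},
\begin{equation*}
R(\hat\Xi)\ge\E[(\Xi_{v_1}-\Lambda(v_1))_+]=\E|\Xi_{v_1}-\Lambda(v_1)|-1\ge\sqrt{2/\pi}\,MS^2-1.
\end{equation*}
Hence $\G(\pi)\ge M$ for large $S$, and $M\ge\exp(c\sqrt{\kappa\log\kappa})$ by \eqref{eq:M}.

It remains to return to $[0,T]$.
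Evaluate $\hat\Xi$ on the Brownian motion $(\sqrt{S_2/T}\,W_{sT/S_2})_{s\le S_2}$.
This multiplies the implied premium by $\sqrt{S_2/T}$.
It leaves the laws of the payoff under $\PP$ and $\Q$, and hence the gain, unchanged.
Since $S_1=o(S)$, for large $\kappa$ the resulting premium satisfies
\begin{equation*}
\vartheta\le\delta(1+4N^{-1/2})\sqrt{S_2/T}\le\delta\sqrt{\kappa/T}=\bar\vartheta.
\end{equation*}

\end{document}
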